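# The Cost of Unsynchronized Clocks in Periodic Event-triggered Control of Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $N$ agents must sample when they do not share a clock. We consider nonlinear agents with a Lipschitz coupling, whose closed loop satisfies a dissipation inequality with given gains. For networks that deliver packets to all agents in their order of transmission, we design a dynamic periodic event-triggering mechanism that preserves dissipativity with sampling periods and delays of order $1/\ln N$. Without network delays and with a suitable unit of time, every period below $(1-o(1))\pi/\ln N$ is admissible. The constant $\pi$ is best possible over this class of systems: above it, some plants diverge under periodic clocks, whichever transmissions are made. For graphs of large degree $d$, the worst-case limit is of order $1/\min\{\sqrt d,\ln N\}$. In contrast, arbitrarily small link-dependent delays can reduce it to order $1/\sqrt N$. The results are illustrated on distributed gradient flows.

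## 1. Introduction

Agents that are controlled over a packet-based network rarely share a clock. Each agent measures its output, reads its buffer and decides on transmissions at the ticks of its own processor. Periodic event-triggered control takes these ticks into account, see Heemels et al. (2013) and, for nonlinear systems, Wang et al. (2020). Asynchronous sampling in linear consensus problems is studied by, e.g., Xiao et al. (2017).

Scheres et al. (2022) give a dissipativity-based design for nonlinear agents with independent clocks. They add the time that a packet waits in a buffer to its network delay, and let the resulting total delays differ arbitrarily between links. However, $N$ clocks cannot produce $N^2$ unrelated delays. This raises the question of what the lack of a common clock costs by itself: how fast must the agents sample if the network is perfect?

We answer this for the worst case over all systems with a Lipschitz coupling and a dissipation inequality with fixed gains (Conditions 1 and 2 below). The admissible sampling period

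1. can be kept independent of $N$, with a common clock and no network delays,
2. is of order $1/\ln N$, with independent clocks and no network delays,
3. can drop to order $1/\sqrt N$, even with a common clock, once links have individual delays, however small.

The main contribution is item 2, including its sharp constant $\pi$ and its dependence on the degree of the graph. Sufficiency is obtained with a local triggering mechanism, which also tolerates unknown, non-uniform delays of the same order if they preserve the order of the packets. Necessity holds for *all* mechanisms, including centralized and non-causal ones. Items 2 and 3 together show that an analysis that merges the two kinds of delay must lose a factor of order $\sqrt N/\ln N$ on some systems.

The closest earlier result that we know concerns optimization. Cheung and Cole (2016) prove convergence of cyclic coordinate descent for convex costs with an $L$-Lipschitz gradient and step sizes up to $\sqrt3/(4L\lceil\log_2N\rceil)$, and they treat an asynchronous variant. They chain gradient differences over dyadic intervals, and show that this estimate has the right order. A related logarithm appears in Oswald (1994). We use the same chaining idea in a sharper form, for general dynamics with disturbances and event-triggering. We are not aware of an earlier sharp threshold, or of a matching instability result, for sampled-data multi-agent systems.

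## 2. Preliminaries

### 2.1 Notation

The Euclidean norm is denoted $|\cdot|$ and the induced matrix norm $\|\cdot\|$. Stacked vectors are written $x=(x_1,\dots,x_N)$, and $\mathbf 1$ is the vector of ones. Piecewise constant signals are taken right-continuous.

### 2.2 Graph theory

The agents are the vertices $1,\dots,N$ of a digraph, in which self-loops are allowed. A packet of agent $i$ is *addressed* to all out-neighbors of $i$. Throughout, $d$ is an upper bound on the out-degrees.

### 2.3 Rounding of rank-one sums

To construct sparse examples, we use the following strengthening of the Marcus–Spielman–Srivastava theorem.

**Proposition 1** (Kyng et al., 2020, Theorem 1.4). *Let $\xi_1,\dots,\xi_n$ be independent real random variables with finite support, let $z_1,\dots,z_n$ be real vectors, and let $\sigma^2:=\|\sum_j\mathrm{Var}[\xi_j](z_jz_j^\top)^2\|$. Then there are values $\bar\xi_j$ in the support of $\xi_j$ such that $\|\sum_j(\bar\xi_j-\mathbb E\xi_j)z_jz_j^\top\|\le4\sigma$.*

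## 3. System setup

### 3.1 Multi-agent systems

Agent $i$ is described by

$$\dot x_i=f_i(x,r_i,u_i,v_i),\qquad y_i=g_i(x_i),\qquad u_i=k_i(r_i,\hat y^i).\tag{1}$$

Here $v_i$ is a locally bounded measurable disturbance, $r_i$ is the value of $y_i$ that agent $i$ broadcast last, and $\hat y^i=(\hat y^i_1,\dots,\hat y^i_N)$ contains its estimates of the outputs. The map $k_i$ only depends on the estimates of in-neighbors. The maps $f_i,k_i$ are continuous and $g_i$ is continuously differentiable. Physical couplings are allowed, as $f_i$ may depend on all of $x$.

### 3.2 Digital platform and transmitted outputs

Each agent has its own sequence of sampling times, which tends to infinity. The first sampling time and all gaps are at most $\tau_{\rm MASP}$, the *maximum allowable sampling period*. An agent can only broadcast at its sampling times.

A packet is *processed* at the first sampling time of the receiver that does not precede its arrival. It then overwrites the corresponding estimate, which is otherwise held constant. Packets of one sender are processed in the order in which they were sent. The total delay from sending to processing is unknown and at most $\tau_{\rm MAD}$, the *maximum allowable delay*. Initially, $r_i$ and all estimates of $y_i$ equal $y_i(0)$.

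### 3.3 Order of reception

**Definition 1.** The network is *ideal* if packets arrive instantaneously. It is *ordered* if all packets can be put in one list, sorted by sending time, with the following property. At any time, the packets that an agent has processed are exactly those addressed to it in some initial segment of the list. □

An ideal network is ordered, because each agent has processed the packets sent up to its last sampling time. In this case we can take $\tau_{\rm MAD}=\tau_{\rm MASP}$. A shared first-in-first-out bus with unknown queueing delays is ordered as well. In both cases, the total delays are time-varying and differ between receivers.

### 3.4 Objective

Let $V\ge0$ be a continuously differentiable storage function, and let $s(x,v)$ be a continuous supply rate that expresses the desired stability or performance property. The objective is to find out for which $\tau_{\rm MASP}$ the transmissions can be chosen such that

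$$V(x(t))\le V(x(0))+\int_0^t s(x(t'),v(t'))\,dt'\tag{2}$$

holds along all solutions, for all sampling sequences.

## 4. Design conditions

### 4.1 Coupling and network-induced errors

We distinguish the *hold error* $e_i$ from the *processing error* $w_i$:

$$e_i:=r_i-y_i,\qquad w_i:=u_i-k_i(r_i,r).$$

The latter vanishes when agent $i$ has processed all packets addressed to it.

**Condition 1.** There is $\ell>0$ such that, for all $r,z,z'$,
$$\textstyle\sum_i|k_i(r_i,z)-k_i(r_i,z')|^2\le\ell^2|z-z'|^2 .$$ □

**Condition 2.** There are $\gamma,\beta>0$ and continuous functions $\varsigma_i\ge0$ such that, for all $x,r,u,v$,

$$\langle\nabla V(x),f(x,r,u,v)\rangle\le s(x,v)+\beta^2|w|^2+\sum_i\big(\gamma^2|e_i|^2-|\dot y_i|^2-\varsigma_i(r_i,u_i)\big),\tag{3}$$

where $\dot y_i$ stands for $\frac{\partial g_i}{\partial x_i}f_i$. □

Condition 2 is an $\mathcal L_2$-gain condition from $(e,w)$ to $\dot y$. The corresponding condition of Scheres et al. (2022) has one error for each link. Ours has one for each sender and one for each input. A change of time scale multiplies $\gamma$ and $\beta$ by a common factor, so $\beta\ell\le1$ can always be arranged.

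### 4.2 Minimum inter-event time and maximum allowable delay

For a *minimum inter-event time* $\tau_{\rm MIET}>0$, let

$$\tau_{\max}:=\tau_{\rm MIET}+\tau_{\rm MASP},\qquad R:=\max\{1,\lceil\tau_{\rm MAD}/\tau_{\rm MIET}\rceil\},$$

and

$$\kappa:=\begin{cases}\min\{\sqrt{Rd},\ \tfrac1\pi\ln N+R+2\},&\text{if the network is ordered,}\\ \sqrt{Rd},&\text{otherwise.}\end{cases}\tag{4}$$

**Condition 3.** With $c:=\beta^2\ell^2\kappa^2\tau_{\rm MAD}$, it holds that $\gamma\tau_{\max}<\pi/2$ and $c\tan(\gamma\tau_{\max})<\gamma$. □

For small $\gamma\tau_{\max}$, this is approximately $\beta\ell\kappa\sqrt{\tau_{\rm MAD}\tau_{\max}}<1$. With a common clock and an ideal network, we can take $\tau_{\rm MAD}=0$, and only $\gamma\tau_{\max}<\pi/2$ remains.

### 4.3 Event-triggering mechanism design

By Condition 3, the function

$$\phi(\theta):=\gamma\tan\big(\arctan(c/\gamma)+\gamma(\tau_{\max}-\theta)\big)$$

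is finite on $[0,\tau_{\max}]$. It satisfies $\phi'=-\phi^2-\gamma^2$ and $\phi\ge c$ there.

Agent $i$ runs a timer $\theta_i$ and a triggering variable $\eta_i$. Both start at zero and flow according to

$$\dot\theta_i=1,\qquad\dot\eta_i=\varsigma_i(r_i,u_i)-\alpha\eta_i,$$

where $\alpha\ge0$ is a tuning parameter. At a sampling time with $\theta_i<\tau_{\rm MIET}$, the agent does not transmit. At any other sampling time, it computes $\nu_i:=(\phi(\theta_i)-\phi(\tau_{\rm MIET}))|e_i|^2\le0$ and applies the rule

$$\begin{aligned}&\text{if }\eta_i+\nu_i\ge0:&&\text{stay silent,}&&\theta_i^+=\tau_{\rm MIET},&&\eta_i^+=\eta_i+\nu_i,\\&\text{otherwise:}&&\text{broadcast,}&&\theta_i^+=0,&&\eta_i^+=\eta_i+(\phi(\theta_i)-c)|e_i|^2.\end{aligned}\tag{5}$$

This is a variant of the mechanism of Scheres et al. (2022), which builds on Girard (2015), Dolk et al. (2017) and the timer of Nešić et al. (2009). The difference is that all delays are accounted for by one charge $c|e_i|^2$ per broadcast. No time stamps or acknowledgments are used.

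### 4.4 Main results

The proofs of the following results are given in the appendices.

**Theorem 1.** *Suppose that Conditions 1–3 hold and that the agents use (5). Then the inter-event times of each agent are at least $\tau_{\rm MIET}$, and (2) holds along every solution, on its interval of existence.*

The next theorem shows that neither the logarithm in (4) nor the ordering hypothesis can be removed.

**Theorem 2.** *For all $\rho>1$ and $\beta>1$ there are constants $\gamma,C,N_0$ with the following property. In each of the two situations below, there is a system (1) of $N\ge N_0$ scalar, physically uncoupled agents such that*

- *Conditions 1 and 2 hold with $\ell=1$, these $\beta$ and $\gamma$, $s=-|x|^2$, and a positive definite quadratic $V$,*
- *the solution from $x(0)=-\mathbf 1$ is unbounded for every choice of the transmission times.*

*(a) $N$ is arbitrary, the network is ideal, and the out-degrees are at most $C\ln^2N$. All clocks have period $\rho\pi/\ln N$, with fixed offsets.*

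*(b) $N$ is a prime with $N\equiv3\pmod 4$. The agents share one clock of period $2\rho/\sqrt N$. Some links have no network delay, and the others have an arbitrarily small positive one.*

In (a), each agent gives positive weights to agents that sample just before it, and negative weights to agents that sample just after it. It therefore subtracts stale values from fresh ones. For a common motion of the agents, this feeds back the velocity with a gain larger than one.

For the system in (b), any guarantee that covers all link delays up to a common bound requires this bound to be below $2\rho/\sqrt N$. This applies in particular to the approach of Scheres et al. (2022), in which that bound also limits the sampling period. On an ideal network, Theorem 1 admits periods of order $1/\ln N$ for the same system.

We can now answer the question of Section 3.4. Consider all systems with $N$ agents and out-degrees at most $d$ that satisfy Conditions 1 and 2 with a given $\gamma$ and with $\beta\ell\le1$. Let $\tau^*(N,d,\gamma)$ be the supremum of all $\tau_{\rm MASP}$ for which each of these systems admits some triggering mechanism, of any kind, that ensures (2) on an ideal network.

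**Corollary 1.** *(i) For each $\varepsilon\in(0,1)$ there are $\gamma_0$ and $C$ such that, for each $\gamma\ge\gamma_0$,*

$$(1-\varepsilon)\frac{\pi}{\ln N}\le\tau^*(N,d,\gamma)\le(1+\varepsilon)\frac{\pi}{\ln N}$$

*for all sufficiently large $N$ and all $d\ge C\ln^2N$.*

*(ii) There are absolute constants $\gamma_0$ and $C$ such that, for each $\gamma\ge\gamma_0$,*

$$\frac1{2\chi}\le\tau^*(N,d,\gamma)\le\frac C\chi$$

*whenever $\chi:=\min\{\sqrt d,\ln N\}$ is sufficiently large.*

Hence, up to degrees of order $\ln^2N$, independent clocks can be as harmful as arbitrary link delays, up to a constant factor. For larger degrees their effect saturates.

**Remark 1.** If $\tau_{\rm MIET}\ge\tau_{\rm MAD}$, the proof of Theorem 1 does not use that the list in Definition 1 is sorted by sending time. Any order that is common to all receivers then suffices. □

**Remark 2.** The limits above concern the worst plant. Suppose that $u_i=k_i^0(r_i)+\sum_mK_{im}\hat y^i_m$ with scalar weights $K_{im}\ge0$. Then the triangle inequality gives Lemma 2 in Appendix A with $\ell=\|K\|$ and $\kappa=\sqrt R$, on any network. The effect therefore does not occur in the consensus example of Scheres et al. (2022). □

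## 5. Case study

Let $\Phi\ge0$ be a cost function with a 1-Lipschitz gradient, not necessarily convex. We consider the distributed gradient flow

$$\dot x_i=u_i,\qquad y_i=x_i,\qquad u_i=-\nabla_i\Phi(\hat y^i)$$

on the complete graph with self-loops. Condition 1 holds with $\ell=1$. Since $|u+\nabla\Phi(x)|\le|w|+|e|$, the function $V=3\Phi$ satisfies

$$\langle\nabla V,u\rangle=\tfrac32\big(|u+\nabla\Phi(x)|^2-|u|^2-|\nabla\Phi(x)|^2\big)\le3|w|^2+3|e|^2-\tfrac32|u|^2-\tfrac32|\nabla\Phi(x)|^2.$$

Thus Condition 2 holds with $\beta^2=\gamma^2=3$, $\varsigma_i=\frac12|u_i|^2$ and $s=-\frac32|\nabla\Phi|^2$. Theorem 1 yields $\int_0^\infty|\nabla\Phi(x)|^2dt\le2\Phi(x(0))$, provided that

$$\tau_{\max}<\frac1{\sqrt3}\arctan\frac1{\sqrt3\,\kappa^2\tau_{\rm MAD}}.$$

Take $N=10^4$ and $\tau_{\rm MAD}=\tau_{\rm MASP}\le\tau_{\rm MIET}$, so that $R=1$. Evaluating the last inequality gives the following admissible values, which are close to the largest ones that it allows.

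| | ordering used | ordering not used |
|---|---|---|
| $\kappa$ | $5.93$ | $100$ |
| $\tau_{\rm MASP}$, when $\tau_{\rm MIET}=\tau_{\rm MASP}$ | $0.068$ | $0.0040$ |
| $\tau_{\rm MIET}$, when $\tau_{\rm MASP}=0.002$ | $0.83$ | $0.014$ |

## 6. Conclusion

For multi-agent systems that satisfy Conditions 1 and 2, independent clocks cost a factor of order $\min\{\sqrt d,\ln N\}$ in the worst-case sampling rate. A local dynamic triggering mechanism attains this limit, with the sharp constant on sufficiently dense graphs, and no other mechanism can improve on it. The logarithmic bound relies on all agents processing packets in the same order. We have not shown that the inter-event times allowed by Condition 3 are optimal when sampling is much faster than required.

## Appendix A. Proof of Theorem 1

We introduce a storage function, prove a maximal inequality, use it to bound the processing error, and then validate the storage function.

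**Step I.** *Candidate storage function.*

After each sampling time we have $\theta_i\le\tau_{\rm MIET}$. Hence $\theta_i\in[0,\tau_{\max}]$ at all times, and (5) keeps $\eta_i\ge0$. A broadcast resets $\theta_i$ to zero and requires $\theta_i\ge\tau_{\rm MIET}$, which gives the bound on the inter-event times.

For a packet $p$, let $t_p$ be its sending time and $J_p$ the jump that it causes in the stacked vector $r$. Thus $J_p$ is supported in the block of the sender $i$, where it equals $-e_i(t_p^-)$. Let $\mathcal P(t)$ be the set of packets sent in $(t-\tau_{\rm MAD},t]$. It contains at most $R$ packets of each sender, and all earlier packets have been processed. Define

$$U:=V(x)+\sum_i\big(\eta_i+\phi(\theta_i)|e_i|^2\big)+\beta^2\ell^2\kappa^2\sum_{p\in\mathcal P(t)}(t_p+\tau_{\rm MAD}-t)|J_p|^2.\tag{A.1}$$

Then $U\ge V(x)$ and $U(0)=V(x(0))$.

**Step II.** *A maximal inequality.*

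The next lemma is of Rademacher–Menshov type, see Chobanyan et al. (2006) for background. The constant $1/\pi$ is known for the triangular truncation of matrices (Angelos et al., 1992), which corresponds to linear couplings. We need it under a bound on the increments only.

**Lemma 1.** *Let $X_0,\dots,X_n$, $n\ge1$, be vectors with blocks $X_{j,m}$, and let $\delta_1,\dots,\delta_n\ge0$. Suppose that $|X_l-X_j|^2\le\delta_{j+1}+\dots+\delta_l$ for all $j<l$. Then*

$$\sum_m\max_j|X_{j,m}-X_{0,m}|^2\le\Big(\frac{\ln n}\pi+3\Big)^2\sum_j\delta_j.$$

*Proof.* We may assume that $X_0=0$, that all $\delta_j>0$, and that $\sum_j\delta_j=1$. Let $t_j:=\delta_1+\dots+\delta_j$, and let $X(t)$ interpolate linearly between the values $X(t_j)=X_j$. Then

$$|X(t)-X(t')|^2\le|t-t'|\quad\text{on }[0,1].$$

Within one interpolation interval this is immediate. For different intervals, write $t$ and $t'$ as convex combinations of the endpoints and apply Jensen's inequality.

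Extend $X$ to $\mathbb R$ by $X(t+1)=X(t)+X(1)$, and define the 1-periodic function $Y(t):=X(t)-tX(1)$. For $\sigma\in[0,1]$, the quantity $|X(t+\sigma)-X(t)|^2$ is at most $\sigma$ if $(t,t+\sigma)$ contains no integer, and at most $2\sigma$ otherwise. The increment of $Y$ is the increment of $X$ minus its mean over $t\in[0,1]$. Using periodicity, we obtain for all real $\sigma$ and $t$ that

$$\int_0^1|Y(t+\sigma)-Y(t)|^2dt\le\min\{|\sigma|+\sigma^2,\tfrac34\},\qquad|Y(t+\sigma)-Y(t)|\le(1+\sqrt2)\sqrt{|\sigma|}.\tag{A.2}$$

Now let $\sigma$ be random, with the Cauchy density $\epsilon/(\pi(\epsilon^2+\sigma^2))$, where $\epsilon:=1/(32n)$. Put $q:=\mathrm e^{-2\pi\epsilon}$ and $\Lambda:=\ln(1+16n)$. We have $\mathbb E\sqrt{|\sigma|}=\sqrt{2\epsilon}$ and $\mathbb E\cos(2\pi\omega\sigma)=q^{|\omega|}$.

Let $\hat Y_\omega$, $\omega\in\mathbb Z$, be the Fourier coefficients of $Y$. Then $\tilde Y(t):=\mathbb E\,Y(t+\sigma)$ has coefficients $q^{|\omega|}\hat Y_\omega$. Parseval's identity and (A.2) give

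$$2\sum_\omega(1-q^{|\omega|})|\hat Y_\omega|^2\le\frac{2\epsilon}\pi\Big(\int_0^{1/2}\frac{\sigma+\sigma^2}{\epsilon^2+\sigma^2}d\sigma+\int_{1/2}^\infty\frac{3\,d\sigma}{4\sigma^2}\Big)\le\frac{2\epsilon}\pi(\Lambda+2).$$

Since $1-q^{|\omega|}\ge2\pi\epsilon|\omega|q^{|\omega|}$, it follows that

$$\sum_\omega|\omega|q^{|\omega|}|\hat Y_\omega|^2\le\frac{\Lambda+2}{2\pi^2}.$$

Moreover, $\sum_{\omega\ne0}q^{|\omega|}/|\omega|=-2\ln(1-q)\le2\Lambda$. Applying the Cauchy–Schwarz inequality in each block yields

$$\sum_m\sup_t|\tilde Y_m(t)-\hat Y_{0,m}|^2\le\frac{\Lambda(\Lambda+2)}{\pi^2}\le\frac{(\Lambda+1)^2}{\pi^2}.\tag{A.3}$$

The second bound in (A.2) gives

$$\sum_m\max_{1\le j\le n}|(Y-\tilde Y)_m(t_j)|^2\le\sum_{j=1}^n|(Y-\tilde Y)(t_j)|^2\le2\epsilon n(1+\sqrt2)^2=\frac{(1+\sqrt2)^2}{16}.\tag{A.4}$$

Finally,

$$X_j=(\tilde Y(t_j)-\hat Y_0)+(Y-\tilde Y)(t_j)+(t_j-\tfrac12)X(1)+\int_0^1X(t)\,dt,$$

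where $|X(1)|\le1$ and $|\int_0^1X|\le\frac23$. By (A.3), (A.4) and Minkowski's inequality,

$$\Big(\sum_m\max_j|X_{j,m}|^2\Big)^{1/2}\le\frac{\ln n+\ln17+1}\pi+\frac{1+\sqrt2}4+\frac12+\frac23<\frac{\ln n}\pi+3.\qquad\blacksquare$$

**Step III.** *Properties of the processing error.*

**Lemma 2.** *At all times, $|w|^2\le\ell^2\kappa^2E$, where $E:=\sum_{p\in\mathcal P(t)}|J_p|^2$.*

*Proof.* Fix $t$ and put $F_m(z):=k_m(r_m(t),z)$. By Condition 1, $F=(F_1,\dots,F_N)$ is $\ell$-Lipschitz. Jumps of different senders are orthogonal. Hence, if a set $S$ contains at most $j$ packets of each sender, then

$$\Big|\sum_{p\in S}J_p\Big|^2\le j\sum_{p\in S}|J_p|^2.\tag{A.5}$$

*Case 1: arbitrary network.* Let $S_m\subseteq\mathcal P(t)$ consist of the packets addressed to agent $m$ that it has not yet processed. Then $w_m=F_m(r-\sum_{p\in S_m}J_p)-F_m(r)$, so $|w_m|^2\le\ell^2R\sum_{p\in S_m}|J_p|^2$. Each packet belongs to at most $d$ of the sets $S_m$. Therefore $|w|^2\le\ell^2RdE$.

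*Case 2: ordered network.* Write $\mathcal P(t)$ as $p_1,\dots,p_n$ in the order of Definition 1, and let $z_j:=r-\sum_{l>j}J_{p_l}$, so that $z_n=r$. As $F_m$ only depends on the in-neighbors of $m$, there is an index $j(m)\in\{0,\dots,n\}$ with $u_m=F_m(z_{j(m)})$.

Split $(t-\tau_{\rm MAD},t]$ into $R$ half-open intervals of equal length. This length is at most $\tau_{\rm MIET}$, so each interval contains at most one packet of each sender. The intervals cut the list at indices $0=n_0\le n_1\le\dots\le n_R=n$, with $n_q-n_{q-1}\le N$. For each $m$, choose $q(m)$ such that $n_{q(m)-1}\le j(m)\le n_{q(m)}$. Then $w=w'+w''$, where

$$w_m':=F_m(z_{j(m)})-F_m(z_{n_{q(m)}}),\qquad w_m'':=F_m(z_{n_{q(m)}})-F_m(z_n).$$

For each $q$ with $n_q>n_{q-1}$, the vectors $F(z_{n_q}),F(z_{n_q-1}),\dots,F(z_{n_{q-1}})$ satisfy the hypothesis of Lemma 1 with weights $\ell^2|J_p|^2$, by (A.5). Summing over $q$ gives

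$$|w'|^2\le\big(\tfrac1\pi\ln N+3\big)^2\ell^2E.$$

Using (A.5) once more,

$$|w''|^2\le\sum_{q=1}^R|F(z_{n_q})-F(z_n)|^2\le\ell^2E\sum_{q=1}^R(R-q)\le(R-1)^2\ell^2E.$$

Hence $|w|\le(\frac1\pi\ln N+R+2)\ell\sqrt E$, which completes the proof. ∎

**Step IV.** *Validation of the storage function.*

*Jumps.* Processing a packet does not change $U$, and packets leave $\mathcal P(t)$ with zero weight. The first line of (5) leaves $\eta_i+\phi(\theta_i)|e_i|^2$ unchanged. The second line, together with $e_i^+=0$, lowers it by $c|e_i|^2$. This is exactly what the new packet adds to the last term of (A.1). Sampling times do not accumulate, so $U$ is locally absolutely continuous.

*Flows.* Since $\dot e_i=-\dot y_i$, we have

$$\tfrac d{dt}\big(\phi(\theta_i)|e_i|^2\big)=-(\phi^2+\gamma^2)|e_i|^2-2\phi\langle e_i,\dot y_i\rangle\le|\dot y_i|^2-\gamma^2|e_i|^2.$$

By Lemma 2, the last term of (A.1) has derivative $-\beta^2\ell^2\kappa^2E\le-\beta^2|w|^2$. Adding (3) and the dynamics of $\eta_i$, we obtain

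$$\dot U\le s(x,v)-\alpha\sum_i\eta_i$$

almost everywhere. Integration gives (2). ∎

## Appendix B. Proof of Theorem 2

**Step I.** *Candidate systems.*

Let $K$ be skew-symmetric with $\|K\|\le1$, let $a>0$, and consider

$$\dot x_m=-b_mx_m+a|r_m-x_m|+u_m,\qquad y_m=x_m,\qquad u_m=\sum_iK_{mi}\hat y_i^m.\tag{B.1}$$

The graph has an edge from $i$ to $m$ when $K_{mi}\ne0$. Condition 1 holds with $\ell=1$.

Put $Q:=2\beta^2/(\beta^2-1)$ and $b_0:=\sqrt{Q+1}$, and suppose that all $b_m\ge b_0$. Let $B:=\mathrm{diag}(b_1,\dots,b_N)$ and $V:=x^\top Bx$. Since $u=K(x+e)+w$, we have $|\dot x+Bx|\le|x|+(a+1)|e|+|w|$. As $2/Q+1/\beta^2=1$, the Cauchy–Schwarz inequality gives

$$\langle\nabla V,\dot x\rangle+|\dot x|^2=|\dot x+Bx|^2-|Bx|^2\le-|x|^2+Q(a+1)^2|e|^2+\beta^2|w|^2.$$

Thus Condition 2 holds with $s=-|x|^2$, $\varsigma_i=0$ and $\gamma=(a+1)\sqrt Q$.

**Step II.** *An obstruction to all triggering mechanisms.*

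**Lemma 3.** *Suppose that the total delay from $i$ to $m$ is a constant $\tau_{mi}$, and that for some $\lambda>0$,*

$$\sum_mK_{mi}\mathrm e^{-\lambda\tau_{mi}}=\lambda+b_i\le a\qquad\text{for all }i.\tag{B.2}$$

*Then the solution of (B.1) from $x(0)=-\mathbf 1$ is unbounded, for every choice of the transmission times.*

*Proof.* Set $r_i(t):=-1$ for $t<0$, so that $\hat y_i^m(t)=r_i(t-\tau_{mi})$. Following the reduction of Artstein (1982), define

$$Z(t):=\sum_ix_i(t)+\sum_{m,i}K_{mi}\int_{t-\tau_{mi}}^t\mathrm e^{\lambda(t-\tau_{mi}-t')}r_i(t')\,dt'.$$

When we differentiate, the delayed terms cancel against $\sum_mu_m$. By (B.2), almost everywhere,

$$\dot Z=\lambda Z+\sum_i\big((\lambda+b_i)e_i+a|e_i|\big)\ge\lambda Z.$$

As $\sum_{m,i}K_{mi}=0$, we also have

$$Z(0)=-N-\frac1\lambda\sum_{m,i}K_{mi}(1-\mathrm e^{-\lambda\tau_{mi}})=\frac1\lambda\sum_ib_i>0.$$

Hence $Z(t)\ge Z(0)\mathrm e^{\lambda t}$. Since $r_i$ only takes past values of $x_i$, $|Z(t)|$ is at most a constant times $\sup_{t'\le t}|x(t')|$. ∎

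**Step III.** *Sparsification.*

**Lemma 4.** *Let $P$ be a nonnegative $N\times N$ matrix whose row and column sums all equal $H>0$, and let $\zeta>0$. Then there is a nonnegative matrix $\tilde P$, vanishing wherever $P$ does, such that*

- *$\|\tilde P-P\|\le\zeta$,*
- *all row and column sums of $\tilde P$ are within $\zeta$ of $H$,*
- *each row and column of $\tilde P$ has at most $64H(H+\zeta)/\zeta^2$ nonzero entries.*

*Proof.* Let $q:=64H/\zeta^2$. Take independent $\xi_{mi}\in\{\lfloor qP_{mi}\rfloor,\lceil qP_{mi}\rceil\}$ with mean $qP_{mi}$, so that $\mathrm{Var}[\xi_{mi}]\le qP_{mi}$. Let $z_{mi}\in\mathbb R^{2N}$ have ones in positions $m$ and $N+i$, and zeros elsewhere. Then $(z_{mi}z_{mi}^\top)^2=2z_{mi}z_{mi}^\top$. The quantity $\sigma$ of Proposition 1 therefore satisfies

$$\sigma^2\le2q\left\|\begin{bmatrix}HI&P\\P^\top&HI\end{bmatrix}\right\|\le4qH,$$

so that $4\sigma\le q\zeta$. Take $\bar\xi_{mi}$ from Proposition 1 and put $\tilde P_{mi}:=\bar\xi_{mi}/q$.

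The matrix $\sum_{m,i}(\tilde P_{mi}-P_{mi})z_{mi}z_{mi}^\top$ has norm at most $\zeta$. Its upper right block is $\tilde P-P$, and its diagonal contains the deviations of the row and column sums. This proves the first two claims. The third follows because nonzero entries of $\tilde P$ are at least $1/q$. ∎

**Step IV.** *Couplings and clocks.*

Let $h$ be the period of the clocks and put $\zeta:=(\rho-1)/4$. In both situations, we construct a nonnegative matrix $\tilde P$ and constant total delays with the following properties as $N\to\infty$, uniformly in $m$ and $i$.

- **(P1)** $\|\tilde P-\tilde P^\top\|\le1+2\zeta$.
- **(P2)** All row and column sums of $\tilde P$ are within $\zeta$ of a number $H$ with $hH\to\rho$.
- **(P3)** $\tau_{mi}=o(h)$ if $\tilde P_{mi}>0$, and $\tau_{mi}=h-o(h)$ if $\tilde P_{im}>0$.

*Situation (a).* Here $h=\rho\pi/\ln N$. Let agent $i$ sample at the times $(n+(i-1)/N)h$, $n=0,1,\dots$. On an ideal network, the total delays are then

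$$\tau_{mi}=hj/N,\qquad j:=(m-i)\bmod N.$$

Let $M:=\lceil N/\ln N\rceil$, and define the circulant matrix

$$P_{mi}:=\frac1\pi\Big(\frac1j-\frac1M\Big)\ \text{ if }1\le j<M,\qquad P_{mi}:=0\ \text{ otherwise.}$$

Its row and column sums equal $H=(1+o(1))\frac1\pi\ln N$. The eigenvalues of $P-P^\top$ have moduli

$$\Big|\frac2\pi\sum_{j=1}^{M-1}\Big(1-\frac jM\Big)\frac{\sin j\vartheta}j\Big|,\qquad\vartheta\in\frac{2\pi}N\mathbb Z.$$

The expression inside the modulus is a Fejér mean of the sawtooth function $1-\vartheta/\pi$ on $(0,2\pi)$. Since the Fejér kernel is nonnegative, $\|P-P^\top\|\le1$.

Take $\tilde P$ from Lemma 4. Then (P1) and (P2) hold, and (P3) follows from $M/N\to0$. The matrix $\tilde P-\tilde P^\top$ has at most $128H(H+\zeta)/\zeta^2\le C\ln^2N$ nonzero entries per column, for a constant $C$ that only depends on $\rho$. (Thinning out the sawtooth series is an idea of Bourgain (1984), who used it to construct small sums of sines.)

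*Situation (b).* Here $h=2\rho/\sqrt N$, and all agents sample at the multiples of $h$. Let $\tilde P_{mi}:=1/\sqrt N$ if $m-i$ is a nonzero square modulo $N$, and $\tilde P_{mi}:=0$ otherwise. The row and column sums are $H=(N-1)/(2\sqrt N)$.

Since $-1$ is not a square, $\sqrt N(\tilde P-\tilde P^\top)$ is the circulant matrix of the Legendre symbol. Its nonzero eigenvalues are Gauss sums of modulus $\sqrt N$, which gives (P1).

Give the link from $i$ to $m$ no network delay if $\tilde P_{mi}>0$, and any network delay in $(0,h)$ otherwise. The total delays are then $0$ and $h$, respectively, so (P3) holds.

**Step V.** *Validation of (B.2).*

Choose

$$K:=\frac{\tilde P-\tilde P^\top}{1+2\zeta},\qquad\lambda:=(b_0+2)\frac{\rho+1}{\rho-1},\qquad a:=\lambda+b_0+4,$$

and define $b_i$ by the equality in (B.2). The constants $\lambda$ and $a$, and hence $\gamma$, do not depend on $N$. Since $h\to0$, (P2) and (P3) give

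$$(1+2\zeta)(\lambda+b_i)=\sum_m\tilde P_{mi}-\sum_m\tilde P_{im}+\lambda\rho+o(1),$$

uniformly in $i$. The two sums differ by at most $2\zeta$, and $\lambda\rho/(1+2\zeta)-\lambda=b_0+2$. Therefore $|b_i-(b_0+2)|\le1+o(1)$.

For large $N$ we thus have $b_0\le b_i\le b_0+4$, and in particular $\lambda+b_i\le a$. Step I and Lemma 3 now prove the theorem. ∎

## Appendix C. Proof of Corollary 1

*Lower bounds.* We apply Theorem 1 with $\tau_{\rm MAD}=\tau_{\rm MASP}=h$.

For (i), fix an integer $R$ with $(1-\varepsilon)^2(1+1/R)<1$. Take $h=(1-\varepsilon)\pi/\ln N$ and $\tau_{\rm MIET}=h/R$. As $N\to\infty$, we have $\gamma\tau_{\max}\to0$ and

$$\frac c\gamma\tan(\gamma\tau_{\max})\le(1+o(1))\Big(\frac{\ln N}\pi+R+2\Big)^2h^2\Big(1+\frac1R\Big)\longrightarrow(1-\varepsilon)^2\Big(1+\frac1R\Big).$$

Hence Condition 3 holds for large $N$.

For (ii), take $\tau_{\rm MIET}=h=1/(2\chi)$. Then $R=1$, and $\kappa\le\chi$ once $\chi\ge5$. Thus $c\tan(\gamma\tau_{\max})\le\frac\chi2\tan(\gamma/\chi)$, which tends to $\gamma/2$. Condition 3 again holds for large $\chi$.

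*Upper bounds.* For (i), take the system of Theorem 2(a) with $\rho=\beta=\sqrt{1+\varepsilon}$, and slow it down by replacing $f$ with $f/\beta$. Dividing (3) by $\beta^2$ shows that the new system satisfies Condition 2 with storage function $V/\beta$, supply rate $s/\beta^2$, and gains $\gamma_0:=\gamma/\beta$ and $1$. It also satisfies it with any larger gain in place of $\gamma_0$.

The period of the clocks becomes $(1+\varepsilon)\pi/\ln N$, and these clocks are admissible for every larger $\tau_{\rm MASP}$. Inequality (2) would make the solution bounded, so it fails for every triggering mechanism.

For (ii), use this construction with $\varepsilon=\frac12$, and let $C_1\ge1$ be its degree constant. Apply it to $n:=\lfloor\exp(\chi/\sqrt{C_1})\rfloor$ agents. Then $n\le N$ and $C_1\ln^2n\le d$. Add $N-n$ isolated agents $\dot x_i=-x_i$, each contributing $x_i^2$ to the storage function and $-x_i^2$ to the supply rate. For large $\chi$, this gives

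$$\tau^*\le\frac{3\pi}{2\ln n}\le\frac{3\pi\sqrt{C_1}}{\chi}.\qquad\blacksquare$$
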